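\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{alg}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bids}{\mathbf{b}}

\title{Tight Welfare Bounds for Population Monotone\\ Position Auctions with a Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the classical position auction, the VCG mechanism is \emph{population monotone}: the arrival of competitors never raises the utility of an advertiser. This fails when ads have different sizes and share a capacity. For that model, with $k$ positions and public sizes, Batziou, Birmpas, Chionas and Krysta recently gave a universally truthful $4$-approximation of the social welfare. We show that no constant approximation is compatible with truthfulness and population monotonicity, and we determine the best possible ratio, including its leading constant.

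For randomized truthful population monotone mechanisms in which absent advertisers pay nothing, the optimal ratio is $(1+o(1))\ln\ln k/\ln\ln\ln k$ when click-through rates (CTRs) depend only on the position. It is $(1+o(1))\ln k/\ln\ln k$ when they may also depend on the ad. In the worst case, deterministic mechanisms of this kind do no better than displaying a single ad. The lower bounds need no computational assumption, and the randomized ones require truthfulness and population monotonicity only in expectation. The matching mechanisms, which may leave positions empty, run in polynomial time and have both properties for every outcome of their random choices. We also show that under any truthful constant-factor approximation for position-dependent CTRs, entry can multiply the expected utility of an advertiser by $\Omega(\log\log k)$.
\end{abstract}

\section{Introduction}\label{sec:int}

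Search engines sell the ad slots of a result page through position auctions \cite{Varian07,EOS07}. Advertisers have private values per click, slots have known click-through rates (CTRs), and an allocation is a matching between the two. In this market advertisers are substitutes. By a theorem of Shapley \cite{Shapley62}, the contribution of an advertiser to the optimal matching can only fall when others join. This contribution is her utility under the VCG mechanism, so she never benefits from additional competition.

This property is known as \emph{population monotonicity} \cite{Thomson83}. Together with truthfulness, it gives an incentive guarantee that matters on platforms where accounts are cheap. An advertiser cannot improve the outcome of her ad by submitting decoy ads under other names, even if she never pays for the decoys.

Batziou et al.\ \cite{BBCK26} study position auctions in which each ad has a size, and the displayed ads must fit within a common capacity. They give a universally truthful $4$-approximation of the social welfare, and a non-monotone $6$-approximation for arbitrary values of ads for positions. They ask about deterministic mechanisms, approximation schemes, and CTRs that depend on the ad.

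Under a capacity, advertisers are no longer substitutes. Suppose that the capacity is $2$ and that there are two positions, with CTRs $1$ and $0.9$. Under VCG, an ad of size $1$ and value $2$ loses to an ad of size $2$ and value $3$. If a copy of the small ad enters, the two small ads win together, and the utility of the first rises from $0$ to $0.8$. One may hope to remove such effects by giving up a constant fraction of the welfare, as the mechanism of \cite{BBCK26} already does for the sake of simplicity. This leads to our question:

\begin{quote}
\emph{How much welfare can a truthful mechanism guarantee under a capacity constraint, if no advertiser may gain from the entry of her competitors?}
\end{quote}

Without the capacity, nothing is lost. With the capacity but with nearly equal CTRs, we will see that only a constant factor is lost. When the capacity and the decay of the CTRs are both present, the loss is unbounded, and we determine it asymptotically.

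\subsection{Contributions}\label{sec:con}

Throughout, $k$ is the number of positions, sizes are public, and an absent agent pays nothing. Unless we say otherwise, the bounds below concern truthful population monotone mechanisms.

\begin{itemize}
\item In Section~\ref{sec:warm}, we settle the deterministic case. For all CTRs $a_1>\dots>a_k>0$, the optimal ratio is exactly $(a_1+\dots+a_k)/a_1$. It is attained by selling only the first position.

\item In Section~\ref{sec:match}, we show that the optimal randomized ratio for ad-dependent CTRs is $(1+o(1))\ln k/\ln\ln k$. The upper bound holds even when each agent has a separate private value for every position.

\item In Section~\ref{sec:pos}, we turn to the position auctions of \cite{BBCK26}, where the optimal randomized ratio is $(1+o(1))\ln\ln k/\ln\ln\ln k$. More generally, on instances with $a_1/a_k\le R$ it is
\[
(1+o(1))\,\frac{\ln L}{\ln\ln L},\qquad\text{where } L=1+\log_2\min\{k,R\}\to\infty,
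\]
and it is bounded when $L$ is bounded.
\end{itemize}

The randomized lower bounds do not depend on exact monotonicity. If a truthful mechanism is a $\rho$-approximation, and entry never multiplies an expected utility by more than $\beta$, then $\beta\ge \ln L/(16\rho\ln(19\rho))$. Here $L$ is as above for position auctions, and $L=k$ for ad-dependent CTRs. This applies to the mechanism of \cite{BBCK26} and to any truthful mechanism that improves on its ratio, whatever its running time.

The lower bounds come from groups of advertisers who compete for a block of positions, and whose ads come in $T$ tiers of increasing value and size. The tier that should be displayed depends on how scarce the capacity is, and so on how many other groups are present. Population monotonicity forces a mechanism to ration the clicks among the tiers already when the group is alone. Our mechanisms ration in the same way, by reserving each position for a random size class. Shapley's theorem then lets the classes compete for capacity without creating complementarities.

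\subsection{Related work}\label{sec:rew}

\paragraph{Auctions with Sizes.}
The closest work is \cite{BBCK26}, whose model we use. Aggarwal et al.\ \cite{ABMMP22} give a truthful $3$-approximation for ads with several formats. They also prove constant lower bounds for rules that are monotone in an advertiser's \emph{own} set of formats. For knapsack auctions, a monotone greedy rule is given by Mu'alem and Nisan \cite{MN08}, and a truthful FPTAS by Briest et al.\ \cite{BKV11}. D\"utting et al.\ \cite{DGR17} rule out constant ratios for deterministic deferred-acceptance knapsack auctions. Our mechanisms use the familiar density ordering, with a separate auction for large ads. Grouping items into geometric size classes is also standard; see, for example, Gupta et al.\ \cite{GNR10}.

\paragraph{Population Monotonicity and Substitutes.}
The axiom goes back to Thomson \cite{Thomson83}. Moulin \cite{Moulin92} relates it to substitutability in fair division with money, and Ehlers et al.\ \cite{EKP02} combine it with strategyproofness in house allocation. For VCG it amounts to submodularity of the optimal welfare in the set of bidders. Ausubel and Milgrom \cite{AM06} connect this condition with the core, shill bidding and revenue; see also Yokoo et al.\ \cite{YSM04}. In false-name-proofness, an agent pays for her additional identities, and we claim no lower bound for that notion. Goel and Khani \cite{GK14} study the welfare cost of a different requirement for ads with sizes, namely that entry does not reduce revenue.

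Our averaging argument is in the spirit of the lower bounds of Immorlica et al.\ \cite{IMM08} for cross-monotonic cost sharing, which also bound the share of an agent by her share in a smaller population. Dobzinski et al.\ \cite{DFFP21} prove a gap of $\Omega(\log m/\log\log m)$ between submodular and gross substitutes valuations on $m$ items; that result concerns valuations rather than mechanisms. We know of no earlier welfare bounds for population monotone mechanisms in the models considered here.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} consists of a set $N$ of potential agents, a set $K=\{1,\dots,k\}$ of positions, a capacity $W$, sizes $0<s_i\le W$, and the CTRs when there are any. All of this is public. An allocation is a matching $M\subseteq N\times K$, and it is \emph{feasible} if the matched agents have total size at most $W$. As in \cite{BBCK26}, any set of positions may remain empty. The social welfare of $M$ is $v(M)=\sum_{(i,j)\in M}v_{ij}$, and $\OPT$ is its maximum over feasible matchings. We consider three settings, in increasing order of generality.
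\begin{itemize}
\item \emph{Position auctions:} $v_{ij}=v_ia_j$, where $v_i\ge0$ is private and $a_1>\dots>a_k>0$.
\item \emph{Ad-dependent CTRs:} $v_{ij}=v_ia_{ij}$, where $v_i\ge0$ is private and $a_{ij}\ge0$.
\item \emph{General values:} the whole vector $(v_{ij})_{j\in K}\in\mathbb{R}^k_{\ge0}$ is private.
\end{itemize}

A mechanism maps a bid profile $\bids$ to a feasible matching and payments, possibly at random. An agent who bids zero is \emph{absent}: she is not allocated and pays nothing. Utilities are quasilinear. A mechanism is \emph{truthful in expectation} if bidding truthfully always maximizes expected utility. It is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms. It is a \emph{$\rho$-approximation} if its expected welfare is at least $\OPT/\rho$ at every profile. As usual, expected allocations are assumed to be measurable functions of the bids. In our lower bounds, the mechanism may be tailored to the instance.

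Let $u_i(\bids)$ be the expected utility of agent $i$ when the values are $\bids$ and are reported truthfully. For $S\subseteq N$, let $\bids^S$ be obtained from $\bids$ by making all agents outside $S$ absent.

\begin{definition}[Population Monotonicity]
For $\beta\ge1$, a mechanism is \emph{$\beta$-population monotone} if $u_i(\bids)\le\beta\cdot u_i(\bids^S)$ for every profile $\bids$, every $S\subseteq N$ and every $i\in S$. It is \emph{population monotone} if this holds for $\beta=1$.
\end{definition}

We use two classical results. In the two single-parameter settings, let $q_i(\bids)$ be the expected CTR that agent $i$ receives. By Myerson's lemma \cite{Myerson81} and our convention on absent agents, truthfulness in expectation implies that $q_i$ is non-decreasing in $b_i$ and that
\begin{equation}\label{eq:myerson}
u_i(\bids)=\int_0^{b_i}q_i(z,\bids_{-i})\,dz .
\end{equation}
The second result is \emph{Shapley's theorem} \cite{Shapley62}. Fix a bipartite graph with non-negative edge weights. For a set $X$ of left vertices, let $\omega(X)$ be the maximum weight of a matching whose left vertices lie in $X$. Then $\omega$ is submodular: $\omega(X\cup\{i\})-\omega(X)\ge\omega(Y\cup\{i\})-\omega(Y)$ whenever $X\subseteq Y$ and $i\notin Y$.

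\section{Warm Up: Limitations of Deterministic Mechanisms}\label{sec:warm}

The \emph{single-ad auction} allocates only the most valuable agent-position pair. It charges the winner the highest value that any other agent has for a position. This is a second-price auction, so it is truthful and population monotone. Its ratio is at most $(a_1+\dots+a_k)/a_1$ in position auctions, and at most $k$ for general values. Without randomization, this cannot be improved.

\begin{theorem}\label{thm:det}
For all $a_1>\dots>a_k>0$, there is a position auction instance with these CTRs and $k+1$ agents on which every deterministic, truthful and population monotone mechanism has ratio at least $(a_1+\dots+a_k)/a_1$.
\end{theorem}

\begin{proof}
Agent $0$ has size $W$, and agents $1,\dots,k$ have size $W/k$. Consider a mechanism with a finite ratio $\rho$. Suppose that only agent $0$ and one agent $i\ge1$ are present, with bids $y>0$ and $z>0$. They do not fit together, and the ratio is finite, so exactly one of them is allocated. Since $q_i$ is non-decreasing, there is a threshold $\phi_i(y)$ such that $i$ is allocated for $z>\phi_i(y)$ and not for $z<\phi_i(y)$. The approximation guarantee gives $y/\rho\le\phi_i(y)\le\rho y$. Since $q_0$ is non-decreasing, so is $\phi_i$.

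Monotone functions have countably many discontinuities, so we can fix $y>0$ at which all the $\phi_i$ are continuous. Relabel the agents so that $\phi=\phi_1(y)$ is the smallest threshold. For $0<\epsilon<1$, consider the profile
\[
b_0=y,\qquad b_1=(1+\epsilon)\phi,\qquad b_i=(1-\epsilon)\phi\quad(i\ge2).
\]
By \eqref{eq:myerson}, an agent $i\ge2$ with value $\phi$ has utility $0$ when she faces only agent $0$. Population monotonicity gives $u_i(\phi,\bids_{-i})=0$. Since $b_i<\phi$ and $q_i$ is non-decreasing, \eqref{eq:myerson} implies $q_i(\bids)=0$.

By continuity, $\phi_1(y')<b_1$ for some $y'>y$. With value $y'$, agent $0$ loses against agent $1$ alone, and has utility $0$. The same argument now gives $q_0(\bids)=0$. Hence the welfare at $\bids$ is at most $(1+\epsilon)\phi a_1$, whereas $\OPT\ge(1-\epsilon)\phi\sum_ja_j$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

Taking nearly equal CTRs shows that the optimal deterministic ratio in the other two settings is exactly $k$. The instance above is easy for randomized mechanisms, which can toss a coin between the large ad and the small ones. To obtain a lower bound for them, we need many size scales.

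\section{Matching with a Capacity Constraint: The Optimal Randomized Ratio}\label{sec:match}

We prove the lower bound for ad-dependent CTRs, and the upper bound for general values. The lemmas are stated in a form that will also serve in Section~\ref{sec:pos}.

\subsection{The Lower Bound}\label{sec:lb}

Population monotonicity constrains utilities, whereas welfare depends on clicks. Uniformly distributed bids convert one into the other without loss.

\begin{lemma}\label{lem:clicks}
In a single-parameter setting, consider a mechanism that is truthful in expectation and $\beta$-population monotone. Let the bids be independent, with $b_i$ uniform on $[0,V_i]$ for some $V_i>0$. If $i\in S\subseteq S'$, then $\E[q_i(\bids^{S'})]\le\beta\cdot\E[q_i(\bids^S)]$.
\end{lemma}

\begin{proof}
Condition on $\bids_{-i}$. By \eqref{eq:myerson}, the two expectations become $u_i(V_i,\bids^{S'}_{-i})/V_i$ and $u_i(V_i,\bids^{S}_{-i})/V_i$. The first is at most $\beta$ times the second.
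\end{proof}

\begin{definition}[Tiered Instance]\label{def:tiered}
Let $T\ge2$ and $D\ge h\ge3$ be integers, and set
\[
G=D^{T-1},\qquad W=D^T,\qquad \eta=\frac1{Dh^T}.
\]
An instance with capacity $W$ is \emph{$(h,D,T)$-tiered} if its agents form $G$ groups as follows. Each group $g$ has an integer $n_g\ge1$ and a rate $\alpha_g>0$. It consists of tiers $N_{g,1},\dots,N_{g,T}$, where $N_{g,t}$ has $hn_g$ agents, each of size $D^t/n_g$. The CTRs satisfy two conditions.
\begin{enumerate}[label=(C\arabic*)]
\item There are disjoint sets of positions $K_1,\dots,K_G$, with $|K_g|=n_g$, such that every agent of group $g$ has CTR at least $\alpha_g$ at every position of $K_g$.
\item Any $m$ agents of group $g$, placed at distinct positions, have total CTR at most $\alpha_g(\min\{m,n_g\}+\eta n_g)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tiered}
On an $(h,D,T)$-tiered instance, every $\rho$-approximation that is truthful in expectation and $\beta$-population monotone satisfies
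\[
\frac1\rho\le\Bigl(1+\frac5h\Bigr)\frac\beta T+\frac{3h}{D}.
\]
\end{lemma}

\begin{proof}
Draw all bids independently, those of $N_{g,t}$ uniformly from $[0,V_{g,t}]$, where $V_{g,t}=h^t/(n_g\alpha_g)$. For a set $\Gamma$ of groups, write $\bids^\Gamma$ for the profile in which only these groups are present.

\textbf{Choosing the population.} The share of the clicks that tier $t$ receives when group $g$ is alone is
\[
y_{g,t}=\frac1{n_g\alpha_g}\sum_{i\in N_{g,t}}\E\bigl[q_i(\bids^{\{g\}})\bigr].
\]
By (C2), $\sum_ty_{g,t}\le1+\eta\le1+1/h$. Define $z_{g,t}=\sum_{\tau\le t}h^{\tau-t}y_{g,\tau}$. Summing a geometric series, we get for every $g$
\[
\sum_{t=1}^Tz_{g,t}\le\frac{h}{h-1}\Bigl(1+\frac1h\Bigr)=\frac{h+1}{h-1}=:\gamma .
\]
Hence there is a tier $t$ for which the average of $z_{g,t}$ over all groups is at most $\gamma/T$. Fix this $t$, and let $\Gamma$ consist of the $D^{T-t}\le G$ groups with the smallest $z_{g,t}$. The average over $\Gamma$ is also at most $\gamma/T$. Neither $t$ nor $\Gamma$ depends on the realized bids. We evaluate the mechanism on $\bids^\Gamma$, in units of
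\[
U=|\Gamma|\,h^t=W(h/D)^t.
\]

\textbf{Bounding the optimum.} For each $g\in\Gamma$, split $N_{g,t}$ into $n_g$ sets of $h$ agents, and place the highest bidders of these sets at the positions of $K_g$. The total size is $|\Gamma|D^t=W$. Each selected agent has expected bid $V_{g,t}\,h/(h+1)$, so (C1) gives $\E[\OPT]\ge Uh/(h+1)$.

\textbf{Bounding the tiers $\tau\le t$.} Bids in $N_{g,\tau}$ are at most $V_{g,\tau}$. By Lemma~\ref{lem:clicks}, the expected welfare of these tiers is at most
\[
\sum_{g\in\Gamma}\sum_{\tau\le t}V_{g,\tau}\cdot\beta\, n_g\alpha_g\,y_{g,\tau}
=\beta h^t\sum_{g\in\Gamma}z_{g,t}\le\frac{\beta\gamma}{T}\,U .
\]

\textbf{Bounding the tiers $\tau>t$.} Consider any feasible matching, and let $m_{g,\tau}$ be the number of agents that it takes from $N_{g,\tau}$. Then $\sum_{g,\tau}m_{g,\tau}D^\tau/n_g\le W$. By (C2), the welfare of these tiers is at most
\[
\sum_{g\in\Gamma}\sum_{\tau>t}h^\tau\Bigl(\frac{m_{g,\tau}}{n_g}+\eta\Bigr)
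\le\Bigl(\frac hD\Bigr)^{t+1}W+2\eta h^T|\Gamma|
=\frac hD\,U+\frac{2|\Gamma|}{D}\le\frac{2h}{D}\,U .
\]

The expected welfare of the mechanism is at least $\E[\OPT]/\rho$. Therefore
\[
\frac1\rho\le\frac{(h+1)^2}{h(h-1)}\cdot\frac\beta T+\frac{2(h+1)}{D},
\]
which implies the claim because $h\ge3$.
\end{proof}

It remains to choose the parameters. Call a triple $(h,D,T)$ as in Definition~\ref{def:tiered} \emph{$L$-admissible} if $7TD^T\le L$.

\begin{lemma}\label{lem:param}
Let $L\ge1$, and consider a non-empty family of instances that contains a tiered instance for every $L$-admissible triple. The following hold for mechanisms that are truthful in expectation.
\begin{enumerate}[label=(\alph*)]
\item On some instance of the family, every population monotone mechanism has ratio at least $(1-o(1))\ln L/\ln\ln L$, as $L\to\infty$.
\item For every $\rho\ge1$, on some instance of the family, every $\beta$-population monotone $\rho$-approximation has $\beta\ge\ln L/(16\rho\ln(19\rho))$.
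\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ln L$.

(a) Take $h=\lceil\ln\ell\rceil$, $D=\lceil h\ell\rceil$ and $T=\lfloor\ell/\ln D\rfloor-1$. For large $L$ we have $7T\le D$, so $7TD^T\le D^{T+1}\le L$. Moreover, $T=(1+o(1))\ell/\ln\ell$ and $3h/D\le3/\ell$. Lemma~\ref{lem:tiered} gives $1/\rho\le(1+o(1))\ln\ell/\ell$.

(b) Take $h=3$, $D=\lceil18\rho\rceil\le19\rho$ and $T=\lfloor\ell/(2\ln D)\rfloor$. If $T<2$, the claimed bound is less than $1$ and there is nothing to prove. Otherwise $7TD^T\le D^{2T}\le L$ and $T\ge\ell/(3\ln D)$. Lemma~\ref{lem:tiered} gives $1/\rho\le8\beta/(3T)+1/(2\rho)$. Hence $\beta\ge3T/(16\rho)\ge\ell/(16\rho\ln D)$.
\end{proof}

\begin{theorem}\label{thm:match-lb}
With ad-dependent CTRs and $k$ positions, every population monotone mechanism that is truthful in expectation has worst-case ratio at least $(1-o(1))\ln k/\ln\ln k$. If a mechanism is truthful in expectation, $\beta$-population monotone and a $\rho$-approximation on all such instances, then $\beta\ge\ln k/(16\rho\ln(19\rho))$.
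\end{theorem}

\begin{proof}
Every $k$-admissible triple has $G\le k$. Let $n_g=\alpha_g=1$ and $K_g=\{g\}$. Give the agents of group $g$ CTR $1$ at position $g$, and CTR $0$ elsewhere. Then (C1) and (C2) hold, and Lemma~\ref{lem:param} applies with $L=k$.
\end{proof}

\subsection{A Population Monotone Mechanism}\label{sec:class}

We now work with general values. Our basic mechanism divides the agents and the positions into classes before it sees the bids. Within a class, all agents count as having the same size. Different classes interact only through the capacity.

\begin{definition}[Layout]
A \emph{layout} is a collection of classes. Class $c$ has a set of agents $N_c$, a set of positions $K_c$, a set of allowed pairs $E_c\subseteq N_c\times K_c$, and a \emph{nominal size} $0<\sigma_c\le W$. The sets $N_c$ are disjoint, and so are the sets $K_c$. The nominal size of a matching $M\subseteq\bigcup_cE_c$ is $\sigma(M)=\sum_c\sigma_c|M\cap E_c|$. We require that every such matching with $\sigma(M)\le W$ is feasible.
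\end{definition}

Given the bids, let $f_c(r)$ be the maximum value of a matching in $E_c$ with at most $r$ pairs. For $1\le r\le|K_c|$, the \emph{ticket} $(c,r)$ has value $m_{c,r}=f_c(r)-f_c(r-1)\ge0$, size $\sigma_c$, and density $m_{c,r}/\sigma_c$.

\begin{alg}\label{alg:class}
Fix a layout and a bid profile.
\begin{enumerate}
\item Sort the tickets of positive value by decreasing density, breaking ties lexicographically by $(c,r)$.
\item Accept the longest prefix whose total size is at most $W$. Let $r_c$ be the number of accepted tickets of class $c$.
\item For each class $c$, choose a maximum-value matching $M_c\subseteq E_c$ with at most $r_c$ pairs.
\end{enumerate}
\textbf{Output}: The matching $\bigcup_cM_c$, with the payments \eqref{eq:pay} below.
\end{alg}

The output is feasible by the definition of a layout. To analyze incentives, we need the following consequences of Shapley's theorem. We write $x^+=\max\{x,0\}$.

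\begin{lemma}\label{lem:subs}
Fix a class $c$ and the bids of its agents, and vary the set $S\subseteq N_c$ of those who are present. Let $\kappa=|K_c|$.
\begin{enumerate}[label=(\alph*)]
\item The value $m_{c,r}$ is non-increasing in $r$ and non-decreasing in $S$.
\item For any fixed costs $0\le\theta_1\le\dots\le\theta_\kappa\le\infty$,
\begin{equation}\label{eq:surplus}
\max_{M\subseteq E_c\text{ a matching}}\Bigl(v(M)-\sum_{r\le|M|}\theta_r\Bigr)=\sum_{r=1}^\kappa(m_{c,r}-\theta_r)^+,
\end{equation}
and this quantity is submodular in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ exceed the sum of all values and all finite costs.

(a) Add identical dummy agents, each of value $B$ for every position of $K_c$. With $S$ and $\kappa-r$ dummies, a maximum-weight matching uses all the dummies, and has weight $(\kappa-r)B+f_c(r)$. The marginal contribution of one more dummy is therefore $B-m_{c,r}$. By Shapley's theorem, it weakly decreases when $S$ grows, and also when $r$ decreases.

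(b) The costs are non-negative, so the left-hand side equals $\max_{p}\sum_{r\le p}(m_{c,r}-\theta_r)$. The summands are non-increasing in $r$, which gives \eqref{eq:surplus}. Replacing infinite costs by $B$ does not change its value. Now add $\kappa$ dummies, where dummy $r$ has value $\theta_r$ for every position of $K_c$. A matching with $p$ real agents is best completed by dummies $p+1,\dots,\kappa$. Hence the maximum weight of a matching of $S$ and the dummies is \eqref{eq:surplus} plus the constant $\sum_r\theta_r$. Shapley's theorem gives submodularity.
\end{proof}

By part (a), the accepted tickets of class $c$ are $(c,1),\dots,(c,r_c)$. The welfare of the output is thus the total value of the accepted tickets. These tickets have positive value, so $M_c$ has exactly $r_c$ pairs and contains no absent agent.

\begin{lemma}\label{lem:ic}
For every layout, Mechanism~\ref{alg:class} is truthful and population monotone for general values, and runs in polynomial time. Payments and truthful utilities are non-negative, and unallocated agents pay nothing.
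\end{lemma}

\begin{proof}
Agents who belong to no class are never allocated and pay nothing. Fix a class $c$. We first show that the other classes act on it as a seller with non-decreasing marginal costs. For $\lambda\ge0$, let $Z(\lambda)$ be the total size of the tickets of other classes whose density is strictly greater than $\lambda$. Define
\[
\theta_r=\sigma_c\cdot\min\{\lambda\ge0:\ r\sigma_c+Z(\lambda)\le W\},
\]
with $\theta_r=\infty$ if $r\sigma_c>W$. Otherwise the minimum exists, since $Z$ is a right-continuous step function that is eventually zero. The costs $\theta_r$ are non-decreasing in $r$, and do not depend on the bids of $N_c$.

If $m_{c,r}>\theta_r$, the tickets of other classes that precede $(c,r)$ have total size at most $Z(\theta_r/\sigma_c)$, so $(c,r)$ is accepted. If $m_{c,r}<\theta_r$, then $r\sigma_c+Z(m_{c,r}/\sigma_c)>W$, so $(c,r)$ is not accepted. It follows that $M_c$ attains the maximum in \eqref{eq:surplus}. Denote this maximum by $\Phi_c(\bids)$.

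\textbf{Truthfulness.} Let $b_i(M_c)$ be the reported value of agent $i\in N_c$ for her position in $M_c$, or zero if she has none. We charge the Clarke payment
\begin{equation}\label{eq:pay}
p_i=b_i(M_c)-\bigl(\Phi_c(\bids)-\Phi_c(0,\bids_{-i})\bigr).
\end{equation}
Her utility is then the objective of \eqref{eq:surplus}, evaluated at $M_c$ with her true values, minus $\Phi_c(0,\bids_{-i})$. Her bid affects neither the costs nor the last term, so bidding truthfully is optimal. Deleting her pair from $M_c$ shows that $\Phi_c(0,\bids_{-i})\ge\Phi_c(\bids)-b_i(M_c)$, and clearly $\Phi_c(0,\bids_{-i})\le\Phi_c(\bids)$. Hence $0\le p_i\le b_i(M_c)$.

\textbf{Population monotonicity.} Let $m^{-i}_{c,r}$ be the ticket values when $i$ is absent. Then
\begin{equation}\label{eq:util}
u_i(\bids)=\Phi_c(\bids)-\Phi_c(0,\bids_{-i})=\sum_r\Bigl[(m_{c,r}-\theta_r)^+-(m^{-i}_{c,r}-\theta_r)^+\Bigr].
\end{equation}
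It suffices to consider the entry of one agent $i'\ne i$. If she belongs to no class, nothing changes. If $i'\in N_c$, the costs do not change, and $u_i$ weakly decreases by Lemma~\ref{lem:subs}(b). If she belongs to another class, the ticket values of that class weakly increase by Lemma~\ref{lem:subs}(a). So do $Z$ and all the costs $\theta_r$, while $m_{c,r}$ and $m^{-i}_{c,r}$ stay fixed. Lemma~\ref{lem:subs}(a) also gives $m_{c,r}\ge m^{-i}_{c,r}$. Each summand of \eqref{eq:util} is therefore non-increasing in $\theta_r$, and again $u_i$ weakly decreases.

Finally, each value $f_c(r)$, with or without a given agent, is obtained from one maximum-weight matching computation.
\end{proof}

\subsection{Approximation Guarantees}\label{sec:apx}

If the layout has a single class $c$, Mechanism~\ref{alg:class} returns a best matching in $E_c$ with at most $W/\sigma_c$ pairs. For several classes, we use the usual bound for the density ordering.

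\begin{lemma}\label{lem:greedy}
Suppose that all nominal sizes are at most $W/4$, and let $SW$ be the welfare of Mechanism~\ref{alg:class}. Every matching $M\subseteq\bigcup_cE_c$ satisfies
\[
v(M)\le SW\cdot\max\Bigl\{1,\frac{4\sigma(M)}{3W}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The tickets $(c,r)$ with $r\le|M\cap E_c|$ have total size $\sigma(M)$ and total value at least $v(M)$. If all tickets of positive value are accepted, then $v(M)\le SW$. Otherwise, the accepted tickets have total size $A>3W/4$. Let $\lambda\le SW/A$ be the smallest density among them. All other tickets have density at most $\lambda$, so
\[
v(M)-\lambda\sigma(M)\le\sum_{c,r}(m_{c,r}-\lambda\sigma_c)^+=SW-\lambda A .
\]
Thus $v(M)\le SW+\lambda(\sigma(M)-A)\le SW\cdot\max\{1,\sigma(M)/A\}$.
\end{proof}

We now choose the layouts. Fix a number $L\ge1$, an integer $\mu\ge2$, and \emph{allowances} $w_j>0$ with $\sum_{j\in K}w_j\le W$. A pair $(i,j)$ is \emph{large} if $s_i>W/4$. Any other pair is
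\[
\text{\emph{tiny} if } s_i\le w_j,\qquad
\text{\emph{medium} if } w_j<s_i\le Lw_j,\qquad
\text{\emph{oversized} if } s_i>Lw_j .
\]
Set $J=\lceil\log_\mu L\rceil+1+4\mu$, and consider the following layouts.

\begin{description}
\item[Layout 1.] There is one class, with all pairs allowed and nominal size $W$.
\item[Layout 2.] There is one class, with the tiny pairs allowed and nominal size $W/k$. Every matching of tiny pairs is feasible, since $\sum_jw_j\le W$.
\item[Layout 3.] For $c=0,1,\dots$, let $\sigma_c=\mu^{-c}W/4$ and $N_c=\{i:\sigma_c/\mu<s_i\le\sigma_c\}$. At most $\lceil\log_\mu L\rceil+1$ of the intervals $(\sigma_c/\mu,\sigma_c]$ meet $(w_j,Lw_j]$. For each position $j$, fix a list of $J$ distinct classes that includes these. Each position independently joins a uniformly random class from its list. Let $E_c=N_c\times K_c$, and discard the classes without agents.
\end{description}

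\begin{lemma}\label{lem:three}
Let $SW_1,SW_2,SW_3$ be the welfare of Mechanism~\ref{alg:class} under these layouts. Let $M^1,M^2,M^3$ be the large, tiny and medium pairs of a feasible matching. Then
\[
v(M^1)\le3\,SW_1,\qquad v(M^2)\le SW_2,\qquad v(M^3)\le(J+4\mu)\,\E[SW_3].
\]
\end{lemma}

\begin{proof}
A feasible matching has at most three large pairs, and Layout~1 selects the most valuable pair. Layout~2 selects a best matching of tiny pairs. This proves the first two bounds.

Say that $(i,j)\in M^3$ \emph{survives} if position $j$ joins the class of agent $i$. The pairs of $M^3$ have distinct positions, so they survive independently, each with probability $1/J$. Let $M$ be the set of survivors. The nominal size of an agent is at most $\mu$ times her size, so $\E[\sigma(M)]\le\mu W/J$.

Fix $e\in M^3$ and condition on its survival. If $\sigma(M)>3W/4$, then the other survivors have nominal size more than $W/2$. By independence and Markov's inequality, this has probability at most $2\mu/J$. If $\sigma(M)\le3W/4$, then $SW_3\ge v(M)$ by Lemma~\ref{lem:greedy}. Therefore
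\[
\E[SW_3]\ge\sum_{e\in M^3}v_e\cdot\Pr\bigl[e\in M,\ \sigma(M)\le3W/4\bigr]\ge\frac1J\Bigl(1-\frac{2\mu}J\Bigr)v(M^3).
\]
Since $2\mu/J\le1/2$, we have $J/(1-2\mu/J)\le J+4\mu$.
\end{proof}

\begin{alg}\label{alg:general}
Let $L=k$ and $w_j=W/k$ for all $j$. Select Layout 1, 2 or 3 with probabilities proportional to $3$, $1$ and $J+4\mu$.
\textbf{Output}: The outcome of Mechanism~\ref{alg:class} under the selected layout.
\end{alg}

\begin{theorem}\label{thm:match-ub}
For general values, Mechanism~\ref{alg:general} is a distribution over deterministic, truthful, population monotone and polynomial-time mechanisms. Its ratio is at most $\lceil\log_\mu k\rceil+8\mu+5$. For a suitable $\mu$, this is $(1+o(1))\ln k/\ln\ln k$.
\end{theorem}

\begin{proof}
The layout does not depend on the bids, so the first claim follows from Lemma~\ref{lem:ic}. There are no oversized pairs, because $Lw_j=W$. Applying Lemma~\ref{lem:three} to an optimal matching gives
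\[
\OPT\le3\,SW_1+SW_2+(J+4\mu)\,\E[SW_3].
\]
The right-hand side is $J+4\mu+4=\lceil\log_\mu k\rceil+8\mu+5$ times the expected welfare of the mechanism. For large $k$, take $\mu=\lfloor\ln k/(\ln\ln k)^2\rfloor$. Then $\ln\mu=(1-o(1))\ln\ln k$ and $\mu=o(\ln k/\ln\ln k)$.
\end{proof}

Theorems~\ref{thm:match-lb} and~\ref{thm:match-ub} determine the optimal ratio both for ad-dependent CTRs and for general values.

\section{From Matching to Position Auctions}\label{sec:pos}

In a position auction, an ad is not tied to one position, since it can move to a nearby one at little cost. As we show next, the number of essentially different positions is then logarithmic. Throughout this section, we consider instances with $k$ positions and $a_1/a_k\le R$, where $1<R\le\infty$, and we set
\[
L=1+\log_2\min\{k,R\}.
\]
For $R=\infty$, we have $\ln L/\ln\ln L=(1+o(1))\ln\ln k/\ln\ln\ln k$.

\subsection{The Lower Bound}

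We give each group a block of consecutive positions. The earlier blocks are too short to be of use to the group, and the later blocks have CTRs that are too low.

\begin{theorem}\label{thm:pos-lb}
In position auctions with $k$ positions and $a_1/a_k\le R$, every population monotone mechanism that is truthful in expectation has worst-case ratio at least $(1-o(1))\ln L/\ln\ln L$, as $L\to\infty$. If a mechanism is truthful in expectation, $\beta$-population monotone and a $\rho$-approximation on all such instances, then $\beta\ge\ln L/(16\rho\ln(19\rho))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:param}, it suffices to construct a tiered instance for each $L$-admissible triple $(h,D,T)$. Let
\[
Q=D^{3T},\qquad n_g=Q^{2g},\qquad\alpha_g=Q^{-g}.
\]
Admissibility gives $\log_2(2Q^{2G})=1+6TG\log_2D\le1+6TD^T\le L-1$. Hence $2Q^{2G}\le\min\{k,R\}$, and in particular $\sum_{g\le G}n_g\le k$.

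Let $K_1,\dots,K_G$ be consecutive blocks of $n_1,\dots,n_G$ positions, starting at position~$1$. Let $K_{G+1}$ consist of any remaining positions. For each $g\le G+1$, give the positions of $K_g$ strictly decreasing CTRs in $[\alpha_g,(1+1/Q)\alpha_g]$. The whole sequence is strictly decreasing, $a_1/a_k\le2Q^G\le R$, and (C1) holds.

For (C2), place $m\le hTn_g$ agents of group $g$ at distinct positions. We bound their total CTR in three parts.
\begin{itemize}
\item The blocks before $K_g$ contribute at most $2\sum_{g'<g}Q^{g'}\le4Q^{g-1}=4n_g\alpha_g/Q$.
\item The block $K_g$ contributes at most $\alpha_g\min\{m,n_g\}+n_g\alpha_g/Q$.
\item The blocks after $K_g$ contribute at most $2m\alpha_g/Q\le2hTn_g\alpha_g/Q$.
\end{itemize}
It remains to check that $(2hT+5)/Q\le\eta=1/(Dh^T)$. We have $2hT+5\le3hT\le D^{T+1}$. Thus $(2hT+5)Dh^T\le D^{2T+2}\le Q$, as required.
\end{proof}

\subsection{A Universally Truthful Mechanism with the Optimal Ratio}

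Let $\nu_j$ be the number of positions whose CTR is at least $a_j/2$. We use the allowances
\[
w_j=\frac{W}{L\nu_j}.
\]

\begin{lemma}\label{lem:allow}
These allowances satisfy $\sum_jw_j\le W$.
\end{lemma}

\begin{proof}
We show that $\sum_j1/\nu_j\le L$. Since $\nu_j\ge j$, the sum is at most $1+\log_2k$. Next, partition the positions according to the value of $\lfloor\log_2(a_1/a_j)\rfloor$. There are at most $1+\log_2R$ parts. For each $j$, the number $\nu_j$ is at least the cardinality of the part that contains $j$. Each part therefore contributes at most $1$ to the sum.
\end{proof}

Oversized pairs may now occur. We handle them by moving each such ad to a position whose index is about $W/s_i$.

\begin{description}
\item[Layout 4.] For $c=2,3,\dots$, let $\sigma_c=2^{-c}W$ and $N_c=\{i:\sigma_c/2<s_i\le\sigma_c\}$. Let $K_c=\{2^{c-1}+1,\dots,2^c\}\cap K$ and $E_c=N_c\times K_c$. Discard the classes without agents.
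\end{description}

\begin{lemma}\label{lem:over}
Let $SW_4$ be the welfare of Mechanism~\ref{alg:class} under Layout~4, and let $M^4$ be the oversized pairs of a feasible matching. Then $v(M^4)\le22\,SW_4$.
\end{lemma}

\begin{proof}
Let $(i,j)\in M^4$. Since $s_i\le W/4$, agent $i$ belongs to some class $c$, and $W/\nu_j<s_i\le2^{-c}W$. Hence $2^c<\nu_j\le k$. It follows that $K_c$ has exactly $2^{c-1}$ positions, each with CTR at least $a_j/2$.

By feasibility, $M^4$ contains fewer than $2^{c+1}$ agents of class $c$. Keep the $2^{c-1}$ whose pairs are the most valuable, or all of them if there are fewer. This retains at least a quarter of the value of the class. Move these agents to the positions of $K_c$, where each keeps at least half of her value. Doing this for every class gives a matching $M\subseteq\bigcup_cE_c$ with $v(M)\ge v(M^4)/8$ and $\sigma(M)\le2W$. By Lemma~\ref{lem:greedy}, $v(M^4)\le8\cdot\frac83\,SW_4\le22\,SW_4$.
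\end{proof}

\begin{alg}\label{alg:position}
Let $L=1+\log_2\min\{k,R\}$ and $w_j=W/(L\nu_j)$ for all $j$. Select Layout 1, 2, 3 or 4 with probabilities proportional to $3$, $1$, $J+4\mu$ and $22$.
\textbf{Output}: The outcome of Mechanism~\ref{alg:class} under the selected layout.
\end{alg}

\begin{theorem}\label{thm:pos-ub}
In position auctions with $k$ positions and $a_1/a_k\le R$, Mechanism~\ref{alg:position} is a distribution over deterministic, truthful, population monotone and polynomial-time mechanisms. Its ratio is at most $\lceil\log_\mu L\rceil+8\mu+27$. For a suitable $\mu$, this is $(1+o(1))\ln L/\ln\ln L$ as $L\to\infty$.
\end{theorem}

\begin{proof}
The layout depends only on public data and on the random choices, so Lemma~\ref{lem:ic} gives the first claim. Every pair of an optimal matching is large, tiny, medium or oversized. By Lemmas~\ref{lem:three}, \ref{lem:allow} and~\ref{lem:over},
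\[
\OPT\le3\,SW_1+SW_2+(J+4\mu)\,\E[SW_3]+22\,SW_4 .
\]
The right-hand side is $J+4\mu+26=\lceil\log_\mu L\rceil+8\mu+27$ times the expected welfare of the mechanism. For large $L$, take $\mu=\lfloor\ln L/(\ln\ln L)^2\rfloor$.
\end{proof}

\begin{remark}\normalfont
Mechanism~\ref{alg:position} may leave empty positions above a displayed ad. A standard simulation removes these gaps. Process the winners from top to bottom. If a winner was assigned to position $j$, and the first unfilled position is $j'\le j$, display her at $j'$ with probability $a_j/a_{j'}$, and drop her otherwise. Keep her price per click unchanged. All expected clicks and payments are preserved. The resulting mechanism has the same ratio, and is truthful and population monotone in expectation. Thus, for these in-expectation notions, forbidding gaps does not change the optimal ratio.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

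The constant-factor guarantee of \cite{BBCK26} cannot be combined with population monotonicity, a property that position auctions without a capacity enjoy at no cost. We determined the resulting loss exactly for deterministic mechanisms, and up to a factor of $1+o(1)$ for randomized ones.

Two questions remain open. First, a constant approximation requires $\beta=\Omega(\log\log k)$ in position auctions, and $\beta=\Omega(\log k)$ with ad-dependent CTRs. We do not know whether these values of $\beta$ suffice. Second, our removal of gaps preserves the incentive properties only in expectation. It would be interesting to find the optimal ratio when every deterministic mechanism in the support must be truthful and population monotone, and must fill the top positions in order of bids.

\begin{thebibliography}{99}

\bibitem{ABMMP22}
G.~Aggarwal, K.~Bhawalkar, A.~Mehta, D.~Mohan, and A.~Psomas.
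Simple mechanisms for welfare maximization in rich advertising auctions.
In \emph{NeurIPS}, 2022. arXiv:2206.02948.

\bibitem{AM06}
L.~M. Ausubel and P.~Milgrom.
The lovely but lonely Vickrey auction.
In \emph{Combinatorial Auctions}. MIT Press, 2006.

\bibitem{BBCK26}
E.~Batziou, G.~Birmpas, G.~Chionas, and P.~Krysta.
Position auctions with a capacity constraint.
arXiv:2605.12040, 2026.

\bibitem{BKV11}
P.~Briest, P.~Krysta, and B.~V\"ocking.
Approximation techniques for utilitarian mechanism design.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{DFFP21}
S.~Dobzinski, U.~Feige, M.~Feldman, and R.~Paes~Leme.
Are gross substitutes a substitute for submodular valuations?
arXiv:2102.13343, 2021.

\bibitem{DGR17}
P.~D\"utting, V.~Gkatzelis, and T.~Roughgarden.
The performance of deferred-acceptance auctions.
\emph{Mathematics of Operations Research}, 42(4), 2017.

\bibitem{EOS07}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz.
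Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords.
\emph{American Economic Review}, 97(1), 2007.

\bibitem{EKP02}
L.~Ehlers, B.~Klaus, and S.~P\'apai.
Strategy-proofness and population-monotonicity for house allocation problems.
\emph{Journal of Mathematical Economics}, 38(3), 2002.

\bibitem{GK14}
G.~Goel and M.~R. Khani.
Revenue monotone mechanisms for online advertising.
In \emph{WWW}, 2014.

\bibitem{GNR10}
A.~Gupta, V.~Nagarajan, and R.~Ravi.
Robust and MaxMin optimization under matroid and knapsack uncertainty sets.
arXiv:1012.4962, 2010.

\bibitem{IMM08}
N.~Immorlica, M.~Mahdian, and V.~S. Mirrokni.
Limitations of cross-monotonic cost-sharing schemes.
\emph{ACM Transactions on Algorithms}, 4(2), 2008.

\bibitem{Moulin92}
H.~Moulin.
An application of the Shapley value to fair division with money.
\emph{Econometrica}, 60(6), 1992.

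\bibitem{MN08}
A.~Mu'alem and N.~Nisan.
Truthful approximation mechanisms for restricted combinatorial auctions.
\emph{Games and Economic Behavior}, 64(2), 2008.

\bibitem{Myerson81}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{Shapley62}
L.~S. Shapley.
Complements and substitutes in the optimal assignment problem.
\emph{Naval Research Logistics Quarterly}, 9(1), 1962.

\bibitem{Thomson83}
W.~Thomson.
The fair division of a fixed supply among a growing population.
\emph{Mathematics of Operations Research}, 8(3), 1983.

\bibitem{Varian07}
H.~R. Varian.
Position auctions.
\emph{International Journal of Industrial Organization}, 25(6), 2007.

\bibitem{YSM04}
M.~Yokoo, Y.~Sakurai, and S.~Matsubara.
The effect of false-name bids in combinatorial auctions: New fraud in internet auctions.
\emph{Games and Economic Behavior}, 46(1), 2004.

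\end{thebibliography}

\end{document}
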